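# A SHORT PROOF OF THE DESTINATION OPTIMALITY CRITERION FOR FERMAT–WEBER PROBLEMS WITH SMOOTH SKEWED NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plastria gave an exact condition for a destination to solve a Fermat–Weber problem with mixed smooth skewed norms, and showed that its strict form implies uniqueness. We obtain necessity, sufficiency and uniqueness together from one two-sided inequality, using only the norm axioms and the definitions of gradient and dual norm. The same inequality identifies the slack in the condition as the best linear growth constant of the objective. The argument extends to gauges, provided that the distances from the other destinations are differentiable at the destination being tested. The distance from that destination itself need not be convex.

**Keywords:** Fermat–Weber problem, destination optimality, skewed norms, elementary proof.

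## 1. Introduction

In minisum location problems the best site often coincides with one of the destinations. The objective has no gradient at such a point, so a special optimality test is needed. For Euclidean distance this test is classical (see Kuhn [6]), and for arbitrary norms it is due to Juel and Love [5] (see also Plastria [9]).

Wind, slopes and traffic make travel costs depend on direction. To model this, Plastria [10] introduced skewed norms, obtained by subtracting a linear function from a norm. His main result [10, theorem 7] extends the test to problems in which each destination has its own smooth skewed norm. The derivation starts from the subgradient condition for a minimum and calls on four further facts of convex analysis: the sum rule, the subdifferential of a differentiable function, the subdifferential of a norm at the origin, and an interior point criterion for uniqueness. The general sum rule rests in turn on a separation theorem.

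Related criteria, which go back to Durier and Michelot [3], have been proved in partly more direct ways. Martini et al. [7], for one norm, and Jahn et al. [4], for one gauge, verify sufficiency by a calculation with norming functionals. They do not assume smoothness, and they use the sum rule for necessity. Nam [8] avoids separation in the Euclidean case by first proving the special sum rule and the subdifferential formulae that he needs. The approach closest to ours is that of Kuhn [6] for Euclidean distance: compute the directional derivative at the destination, find the direction of steepest descent, and pass from local to global optimality by convexity.

In this paper we compute a single number, the infimum of the change in cost per unit of displacement from the destination. All three assertions of Plastria's theorem follow from its sign. The proof consists of one application of the triangle inequality, one limit and one infimum. It uses no subgradient, norming functional, extremal direction or auxiliary lemma, and it does not treat the two implications separately.

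The ingredients are classical. The limit is the directional derivative used by Kuhn, and the inequality is the monotonicity of convex difference quotients (Rockafellar [13, theorem 23.1]). The idea of comparing quotients at all distances with their limits comes from the equality of the global and local slopes of a convex function (see Ambrosio et al. [1]). Our contribution is to arrange these into a single argument for the whole theorem. Compared with the subdifferential proofs, this removes all of the machinery. Compared with Kuhn's approach the saving is more modest: its three steps and the uniqueness statement are merged, and convexity of the whole objective is no longer required. We describe [6] from memory and have not been able to consult the proofs in [5, 9], so we make no comparison with those two notes.

Section 2 fixes notation and section 3 contains the proof. For completeness, section 4 gives a direct proof of the dominance theorem of [10].

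## 2. Norms and skewed norms

A *gauge* on $\mathbb{R}^n$ is a real function $\gamma$ that is positive away from the origin, is positively homogeneous, and satisfies the triangle inequality $\gamma(x+y)\le\gamma(x)+\gamma(y)$. Its *dual* is

$$\gamma^{\mathrm d}(g)=\sup_{h\ne0}\frac{\langle g,h\rangle}{\gamma(h)}. \tag{1}$$

By homogeneity this is the usual support function of the unit ball $\{h\mid\gamma(h)\le1\}$. Changing signs in (1) gives

$$\inf_{h\ne0}\frac{\langle g,h\rangle}{\gamma(h)}=-\gamma^{\mathrm d}(-g). \tag{2}$$

A *norm* is a gauge $N$ with $N(-h)=N(h)$. In that case, replacing $h$ by $-h$ in (1) shows that $N^{\mathrm d}(-g)=N^{\mathrm d}(g)$. A norm is *smooth* if it is differentiable away from the origin.

Following [10], a *skewed norm* is a function $h\mapsto N(h)-\langle p,h\rangle$, where $N$ is a norm and $N^{\mathrm d}(p)<1$. By (1) it is positive away from the origin, and hence it is a gauge.

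## 3. Destination optimality in asymmetric Fermat–Weber problems

Consider a finite set $A\subset\mathbb{R}^n$ of destinations. Each $a\in A$ has a weight $w_a>0$, a norm $N_a$ and a vector $p_a\in\mathbb{R}^n$. The Fermat–Weber problem is

$$\min_{x\in\mathbb{R}^n}FW(x)=\sum_{a\in A}w_a\bigl(N_a(x-a)-\langle p_a,x-a\rangle\bigr). \tag{3}$$

The following statement contains theorem 7 of [10]. There all the norms are smooth and $N_a^{\mathrm d}(p_a)<1$ for every $a$. The latter assumption will not be needed.

**THEOREM 1**

*Let $b\in A$, suppose that $N_a$ is differentiable at $b-a$ for every $a\in A\setminus\{b\}$, and put*

$$G_b=\sum_{a\in A\setminus\{b\}}w_a\nabla N_a(b-a)-\sum_{a\in A}w_ap_a .$$

*Then*

$$\inf_{h\ne0}\frac{FW(b+h)-FW(b)}{N_b(h)}=w_b-N_b^{\mathrm d}(G_b). \tag{4}$$

*In particular, $b$ solves (3) iff $N_b^{\mathrm d}(G_b)\le w_b$, and there is no other solution when $N_b^{\mathrm d}(G_b)<w_b$.*

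*Proof*

Write $Q(h)$ for the quotient in (4) and $\mu$ for its infimum. For $h\neq0$ and $0<t\le1$, substituting in (3) and using $N_b(th)=tN_b(h)$ gives

$$Q(th)=w_b+\frac1{N_b(h)}\left[\sum_{a\in A\setminus\{b\}}w_a\frac{N_a(b-a+th)-N_a(b-a)}{t}-\sum_{a\in A}w_a\langle p_a,h\rangle\right].$$

The triangle inequality

$$N_a(b-a+th)\le(1-t)N_a(b-a)+tN_a(b-a+h)$$

says that each difference quotient in the bracket is at most its value at $t=1$. Hence

$$\mu\le Q(th)\le Q(h).$$

Letting $t\downarrow0$ yields

$$\mu\le w_b+\frac{\langle G_b,h\rangle}{N_b(h)}\le Q(h).$$

Taking the infimum over $h\ne0$, by (2) and the symmetry of $N_b$, yields

$$\mu\le w_b-N_b^{\mathrm d}(G_b)\le\mu,$$

which is (4). Finally, $\mu\ge0$ means precisely that $FW(b+h)\ge FW(b)$ for all $h\neq0$, and $\mu>0$ makes all these inequalities strict. □

Formula (4) also says that $c=w_b-N_b^{\mathrm d}(G_b)$ is the largest constant for which

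$$FW(x)\ge FW(b)+c\,N_b(x-b)\quad\text{for all }x\in\mathbb{R}^n .$$

Note that the proof never uses the triangle inequality for $N_b$, and uses symmetry only to remove a minus sign in the last step. It therefore also gives the following result.

**THEOREM 2**

*Let $b\in A$. For each $a\in A\setminus\{b\}$ let $\gamma_a$ be a gauge that is differentiable at $b-a$. Let $\gamma_b$ be any positively homogeneous real function that is positive away from the origin, and define $\gamma_b^{\mathrm d}$ by (1), allowing the value $+\infty$. Put*

$$H_b=\sum_{a\in A\setminus\{b\}}w_a\nabla\gamma_a(b-a).$$

*Then $b$ minimises $\sum_{a\in A}w_a\gamma_a(x-a)$ iff $\gamma_b^{\mathrm d}(-H_b)\le w_b$. Under strict inequality it is the only minimiser.*

*Proof*

In the proof of theorem 1 replace every $N_a$ by $\gamma_a$ and every $p_a$ by $0$, so that $G_b$ becomes $H_b$. Identity (2) needs no convexity, so the last step gives $\mu=w_b-\gamma_b^{\mathrm d}(-H_b)$, possibly $-\infty$. The conclusions follow from the sign of $\mu$ as before. □

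For a single gauge and unit weights, the equivalence in theorem 2 is contained in Jahn et al. [4, theorem 3.1].

**EXAMPLE 1**

The asymmetric Euclidean distances of Drezner and Wesolowsky [2] correspond, as shown in [10], to

$$N_a=\tfrac12(m_a+1)\|\cdot\|,\qquad p_a=\tfrac12(m_a-1)(\cos\alpha_a,\sin\alpha_a),$$

where $\|\cdot\|$ is the Euclidean norm of the plane and $m_a>0$. By (1) we have $N_b^{\mathrm d}(g)=2\|g\|/(m_b+1)$. Thus $b$ is optimal iff

$$\|G_b\|\le\tfrac12(m_b+1)\,w_b .$$

In [10, example 6] the factor on the right appears inverted. The case $A=\{b\}$, $w_b=1$, $m_b=3$ shows that the correction is needed: $b$ is evidently optimal and $\|G_b\|=1$, whereas the inverted factor equals $1/2$.

**EXAMPLE 2**

In theorem 2 take $n=2$ and $\gamma_b(h)=(|h_1|^{1/2}+|h_2|^{1/2})^2$. This function is not convex, since $\gamma_b(1,1)=4$ while $\gamma_b(2,0)=\gamma_b(0,2)=2$. We have $\gamma_b(h)\ge|h_1|+|h_2|$, with equality on the axes, so $\gamma_b^{\mathrm d}(g)=\max\{|g_1|,|g_2|\}$. Hence $b$ is globally optimal iff both coordinates of $H_b$ lie in $[-w_b,w_b]$.

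## 4. The dominance theorem

Now let all distances be measured by $d(x,y)=\gamma(y-x)$ for one gauge $\gamma$, so that the problem becomes

$$\min_{x\in\mathbb{R}^n}FW(x)=\sum_{a\in A}w_a\,d(a,x). \tag{5}$$

The *skewness* of $d$ is $s(d)=\sup_{x\ne y}d(x,y)/d(y,x)$. It is finite because $\gamma$ is continuous and positive on the Euclidean unit sphere.

For a smooth skewed norm the next statement is theorem 9 of [10], where it is deduced from the destination criterion and a formula for $s(d)$. Neither is required, because Witzgall's [14] triangle inequality argument applies once the factor $s(d)$ is inserted. We claim no novelty here, as Plastria [11, 12] later extended the majority theorem to quasimetric spaces.

**THEOREM 3**

*Any $b\in A$ with $w_b\ge s(d)\sum_{a\in A\setminus\{b\}}w_a$ solves (5). Under strict inequality there is no other solution.*

*Proof*

For all $a\in A$ and $x\in\mathbb{R}^n$,

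$$d(a,b)\le d(a,x)+d(x,b)\le d(a,x)+s(d)\,d(b,x).$$

Multiplying by $w_a$ and summing over $a\ne b$, we find

$$FW(x)-FW(b)\ge\Bigl(w_b-s(d)\sum_{a\in A\setminus\{b\}}w_a\Bigr)d(b,x).$$

Since $d(b,x)>0$ for $x\ne b$, both assertions follow. □
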